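\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Var}{\operatorname{Var}}

\title{Optimal stability bounds for black-box algorithms via generalizing deletion-resilience}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stable learning algorithms generalize, but stability cannot be tested by running an algorithm on the available data. We show that the resulting generalization guarantee can be certified nonetheless. We present a PAC-Bayesian framework in which the noise deletes training examples, and which gives a bound on the test loss of the original predictor for \emph{every} algorithm and distribution. Computing the bound takes $O(\log^3 n)$ retrainings and $K$ unlabeled inputs. If the algorithm happens to be $\beta$-stable near the observed sample, the certified gap is $O\big(\sqrt{R_S\ln(n/\delta)/n}+(\beta+1/n+1/K)\ln(n/\delta)\big)$, where $R_S$ is the training loss. We prove that this is minimax optimal up to constants for all $\beta$, $K$ and $\delta\le 1/n$. The deleted examples must be chosen by looking at the data: any method that fixes polynomially many training subsets in advance, which includes the usual forms of cross-validation, is limited to the rate $\sqrt\beta$ up to logarithms. At $\beta=n^{-1/2}$ this is the difference between $n^{-1/2}$ and $n^{-1/4}$.
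\end{abstract}

\section{Introduction}

Algorithmic stability explains generalization without reference to the size of a model class. Suppose that changing one of $n$ training examples changes the loss at any point by at most $\beta$. A long line of work, from \citet{be02} to \citet{nn26}, shows that the test and training losses then differ by
\begin{equation}\label{eq:apriori}
O\Big(\beta\ln(1/\delta)+\sqrt{\ln(1/\delta)/n}\Big)
\end{equation}
with probability $1-\delta$. To use this bound one has to know $\beta$, and for most training pipelines no analysis supplies it.

A natural response is to measure stability by retraining. \citet{kb23} proved that this fails: if the labeled data at hand is no larger than the training set, a valid black-box test of stability does little better than guessing. \citet{lb24} extended the impossibility. As a direction for future work they point to weaker notions, in particular the data-conditional stability suggested by \citet[Section~5.2]{kb23}. This leaves a basic question. \emph{Can the behavior of a black-box algorithm on the one observed sample certify a guarantee as strong as \eqref{eq:apriori}, with a feasible amount of retraining?}

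We answer this question by checking noise-resilience on the data, a viewpoint that \citet{nk19} developed for deep networks. They bound the test loss of a deterministic network by way of a noisy one. In place of a worst-case assumption on the effect of the noise, they use an ordered list of input-dependent conditions, which are checked on the data and carried over to the test distribution one after another. We work with a different kind of noise, the deletion of training examples. We delete blocks of geometrically growing size, impose one resilience condition for each block, and generalize the resulting changes in the loss one block at a time. The outcome is a bound on the original predictor that requires no assumption on the algorithm.

We then apply the framework to stable algorithms and determine the optimal width of a black-box certificate. For $\delta\le1/n$ it is exactly \eqref{eq:apriori} plus $\ln(1/\delta)/K$, where $K$ is the number of unlabeled inputs. Thus about $\sqrt{n\ln(1/\delta)}$ unlabeled inputs and polylogarithmically many retrainings can replace a proof of stability. For larger $\delta$ our upper and lower bounds differ by a factor of at most $O(\log n)$. We have not optimized constants.

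\section{Background and related work}

Stability bounds go back to \citet{rw78} and \citet{dw79}. For uniform stability, the bound of \citet{be02} has a term $\beta\sqrt n$. \citet{fv18,fv19} and \citet{bkz20} reduced it to $\beta$ times logarithms, and \citet{nn26} removed the last factor $\log n$; see \citet{d26} on the sharpness of the tail, and \citet{kz21} for fast rates. These improvements matter most near $\beta=n^{-1/2}$, which is the stability of optimally regularized convex Lipschitz learning \citep{ssss10}. All of these results assume something about training sets other than the observed one. So do the central limit theorems that justify confidence intervals for cross-validation \citep{bayle20,az20}. Bagging guarantees stability without assumptions \citep{sbw24}, but it changes the predictor.

The standard bounds that hold for arbitrary algorithms withhold data. Examples are the hold-out, progressive validation \citep{bkl99}, and the bounds of \citet{k05}, who uses unlabeled inputs to pass from validated predictors to the final one. On a $\beta$-stable algorithm, withholding $j$ examples and paying for the change of predictor costs $j^{-1/2}+j\beta$, which is at best of order $\beta^{1/3}$. One can do better by validating differences between predictors trained on nested subsets, as in \citet{mgg19} and \citet{wu24} and in multilevel Monte Carlo \citep{giles08}. This gives $\sqrt\beta$ (Appendix~\ref{app:compare}). We show that no method with a polynomial number of data-independent subsets can go further.

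Checking a condition on the observed sample is also the principle of sample compression \citep{lw86}, of wait-and-judge scenario optimization \citep{cg18}, and of propose-test-release in differential privacy \citep{dl09}. The first two need a small subset that determines the output. The third, applied to a black box, inspects every dataset within some radius of the observed one, and the number of these is exponential in the radius.

\subparagraph{Our contributions.}
Our first contribution is a PAC-Bayesian inequality over patterns of deleted examples (Theorem~\ref{thm:framework}). The posterior may choose the examples to delete after inspecting the whole sample. The prior is a sequence of Poisson processes, arranged so that its normalizing constant contains the test loss.

Our second contribution is an iteration that finds a good posterior with $O(\log^3n)$ retrainings (Theorem~\ref{thm:main}). It does not need to know $\beta$. It needs stability only near the observed sample and only at most of the observed inputs. When the training loss is small, it certifies gaps as small as $O(\log n/n)$.

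Finally, we prove a matching lower bound, and a polynomial separation between adaptive deletion and cross-validation (Theorem~\ref{thm:lower}).

\section{A PAC-Bayesian framework for deletion noise}

\subparagraph{Notation.}
The training set $S=(z_1,\dots,z_n)$ consists of $n\ge16$ independent draws $z_i=(x_i,y_i)$ from a distribution $\D$. We also have $K\ge1$ independent unlabeled inputs $x'_1,\dots,x'_K$ from the same distribution. The loss $\ell$ takes values in $[0,1]$.

For a \emph{mask} $I\subseteq[n]$, let $h_I$ be the predictor trained without the examples in $I$. All that we use is that $h_I$ is a function of $I$ and $(z_i)_{i\notin I}$. The masked examples may be dropped, or overwritten by a fixed dummy example. The algorithm need not be symmetric, and if it is randomized we fix its seed. For $z=(x,y)$ put
\[
F_I(z)=\ell(h_I(x),y),\qquad R_\D=\E_{z\sim\D}F_\emptyset(z),\qquad R_S=\frac1n\sum_{i=1}^nF_\emptyset(z_i).
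\]
The algorithm is \emph{$\beta$-stable} if $|F_I(z)-F_{I\cup\{i\}}(z)|\le\beta$ for all $S,I,i,z$. With dummy examples, this follows from the usual uniform stability under replacement of one example.

A \emph{certifier} receives the data, requests masks $I$, observes the predictions of $h_I$ at the $n+K$ available inputs, and outputs an interval. It may be adaptive and randomized. It is \emph{$\delta$-valid} if, for every algorithm and every $\D$, the interval contains $R_\D$ with probability at least $1-\delta$ over the data and the certifier's randomness.

\subparagraph{Traditional hold-out bounds.}
Suppose that we delete $k$ random examples and the predictor does not change. The deleted examples form a test set, so we learn $R_\D$ to within $k^{-1/2}$. The following heuristic suggests that we can learn much more. For a $0$-$1$ loss, delete $k$ random examples \emph{among those classified correctly}. If the predictor does not change, it has passed a test that it should pass with probability $(1-R_\D)^k$. Our choice of examples has raised this probability by a factor of only about $(1-R_S)^{-k}$. So for $k\le\sqrt n$ we expect $R_\D-R_S=O(1/k)$.

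The difficulty is that a stable predictor does change, by up to $k\beta$. Paying for this change would limit us to $1/k+k\beta\ge\sqrt\beta$. The framework below generalizes the change as well, by treating it in the same way at smaller scales.

\subsection{The framework}

\subparagraph{Noise at several scales.}
Fix a sign $s\in\{-1,1\}$ and an integer $L\ge1$, and put
\[
w_l=2^l\quad(1\le l\le L),\qquad m=\sum_{l=1}^Lw_l,\qquad k=2^{L-1}.
\]
We require $k\le n/16$. A \emph{pattern} $b\in\{0,\dots,L\}^n$ assigns a level to each example. Let $B_l=\{i:b_i=l\}$. The examples in $B_0$ are never deleted, and for $l\ge1$ the block $B_l$ will have about $w_l$ elements. Define
\[
I_l=B_1\cup\dots\cup B_l,\qquad f_l=F_{I_l}\quad(0\le l\le L),\qquad f_{L+1}=0 .
\]
Thus $f_0$ is the loss of the original predictor, and $f_1,\dots,f_L$ are increasingly noisy versions of it.

\subparagraph{Input-dependent conditions.}
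The $l$th condition at a point $z$ is that $|f_l(z)-f_{l+1}(z)|\le w_l/(2k)$. We do not assume that it holds. We enforce it by clipping, and measure what the clipping discards. With $\clip_c$ the projection onto $[-c,c]$, define
\begin{equation}\label{eq:defs}
a_l(z)=\clip_{w_l/2}\big(k(f_l(z)-f_{l+1}(z))\big),\qquad
g=\frac1k\sum_{l=1}^La_l,\qquad
r(x)=\sup_y|f_0(x,y)-g(x,y)| .
\end{equation}
The $L$th condition always holds. Where all the conditions hold, the sum telescopes to $g=f_1$. The residual $r(x)$ measures the failure of resilience at the input $x$, and computing it does not require the label. Let $\bar r=\frac1K\sum_{j}r(x'_j)$.

\subparagraph{Ordering of the levels.}
The increment $a_l$ is determined by $B_0$ and the coarser blocks $B_{l+1},\dots,B_L$, together with the examples in them. It does not depend on the examples in $B_1,\dots,B_l$. Hence, once the coarser increments have been dealt with, the block $B_l$ is available for generalizing $a_l$.

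\subparagraph{The posterior.}
A \emph{guess} is an array $\hat a=(\hat a_l(i))_{l\le L,\,i\le n}$ with $|\hat a_l(i)|\le w_l/2$. It is meant to predict $a_l(z_i)$. Put
\[
\lambda_l(z)=w_l-s\,a_l(z),\qquad \hat\lambda_l(i)=w_l-s\,\hat a_l(i),\qquad \hat g(i)=\frac1k\sum_{l=1}^L\hat a_l(i).
\]
Under the posterior $Q_{\hat a}$ the levels $b_i$ are independent, with $\Pr[b_i=l]=\hat\lambda_l(i)/n$ for $l\ge1$ and the remaining probability on level $0$. The error of the guess is measured by
\[
\Lambda=\sum_{l=1}^L\sum_{i\in B_l}\ln\frac{\hat\lambda_l(i)}{\lambda_l(z_i)} .
\]

\subparagraph{Theorem statement.}
Given the guess, the following bound can be computed with $L$ retrainings.

\begin{theorem}\label{thm:framework}
Fix any algorithm, any $\D$, and $L,s$ as above. Let the guess $\hat a$ be an arbitrary randomized function of $S$, and draw $b\sim Q_{\hat a}$. For any $\delta\in(0,1)$, with probability at least $1-2\delta$,
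\begin{equation}\label{eq:U}
s\,R_\D\;\le\;U:=\frac{s}{n-m}\sum_{i\in B_0}\hat g(i)+\frac{\Lambda+\ln(n^2/\delta)}{k}+2\bar r+\frac{4\ln(1/\delta)}{K}.
\end{equation}
\end{theorem}

The first term plays the role of the training loss, and $\Lambda$ that of the KL divergence. The last two terms are the price of returning to the original predictor; they correspond to the mass of non-resilient inputs in \citet[Theorem~C.1]{nk19}. Only $O(k)$ examples are deleted, yet the confidence term decays as $1/k$.

The proof is in Appendix~\ref{app:framework}. Its main tool is Theorem~\ref{thm:pac}, which compares the posterior with a prior that builds the sample up from $B_0$. The prior adds the blocks $B_L,\dots,B_1$ in turn, as Poisson processes with intensities $\lambda_l\,d\D$. The total intensity is $m-sk\,\E_\D g$, and this is how the test loss enters.

\section{Application of the framework to stable algorithms}

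\subparagraph{Notation.}
The size of our bound depends on the following condition, which refers to the observed training set and to one input at a time.

\begin{definition}
Given $S$ and $\beta\in(0,1]$, an input $x$ is \emph{$\beta$-resilient} if $|F_I(x,y)-F_{I\cup\{i\}}(x,y)|\le\beta$ for all $y$, all $i$, and all $I$ with $|I|<1/\beta$.
\end{definition}

For a $\beta$-stable algorithm every input is $\beta$-resilient. The definition involves exponentially many masks, but the certifier never has to verify it.

To make $\Lambda$ small we need a guess that predicts the increments produced by its own posterior. We find one by iteration. For each $L$ with $2^{L-1}\le n/16$ and each sign $s$, do the following.
\begin{enumerate}
\item Set $a^{(0)}=0$.
\item For $t=1,\dots,L$, draw a fresh pattern from $Q_{a^{(t-1)}}$, retrain with the masks $I_1,\dots,I_L$, and record $a^{(t)}_l(i)=a_l(z_i)$.
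\item Let $U_{L,s}$ be the bound \eqref{eq:U} for the guess $a^{(L-1)}$ and the last pattern, with $\delta/n$ in place of $\delta$.
\end{enumerate}
The output is the intersection of $[0,1]$ with all the intervals $[-U_{L,-1},\,U_{L,1}]$.

\begin{theorem}\label{thm:main}
This certifier is $\delta$-valid and retrains at most $(\log_2n)^3$ times. Moreover, fix any training set and unlabeled inputs. Suppose that all but a fraction $\nu$ of the training inputs, and all but a fraction $\nu$ of the unlabeled inputs, are $\beta$-resilient. Then the expected width of the interval, over the certifier's randomness, is at most
\[
C\left(\sqrt{\frac{R_S\ln(n/\delta)}{n}}+\Big(\beta+\frac1n+\frac1K\Big)\ln\frac n\delta+\nu\right),
\]
where $C$ is an absolute constant.
\end{theorem}

We prove in Appendix~\ref{app:perturb} that the iteration contracts, up to sampling noise, when $k\beta$ is small. Appendix~\ref{app:main} deduces the theorem. If there is no unlabeled data, one can set aside $K=\lceil\sqrt n\,\rceil$ examples before training. As an ordinary test set they would give accuracy $n^{-1/4}$. Here they give $\beta+n^{-1/2}$, up to a logarithm.

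The next theorem shows that the rate cannot be improved and that the adaptive choice of masks is necessary. Call a certifier \emph{$q$-oblivious} if it requests at most $q$ masks, including $\emptyset$, and chooses them independently of the data and of the answers. This covers the hold-out, leave-one-out, repeated and nested cross-validation, subsampling and progressive validation, whatever is computed from their predictors.

\begin{theorem}\label{thm:lower}
Consider inputs in $[0,1]$, labels in $\{\pm1\}$, predictions in $[-1,1]$ and $\ell(p,y)=(1-py)/2$. There is an absolute constant $c>0$ such that the following holds for all $n$, $K$, $\beta\in(0,1]$ and $\delta\le1/16$.
\begin{enumerate}
\item[(a)] For every $\delta$-valid certifier, with any number of requests, there are a $\beta$-stable algorithm and a distribution on which the expected width is at least
\[
c\,\min\Big\{1,\ \beta\ln\frac1\delta+\sqrt{\frac{\ln(1/\delta)}n}+\frac{\ln(1/\delta)}K\Big\}.
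\]
\item[(b)] For every $\delta$-valid $q$-oblivious certifier there are a $\beta$-stable algorithm and a distribution on which the expected width is at least $c\sqrt{\beta/\ln(2q)}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. When $\delta\le1/n$ we have $\ln(n/\delta)\le2\ln(1/\delta)$, so Theorem~\ref{thm:main} matches part (a) up to a constant, for all $\beta$ at once. Part (a) also shows that inputs outside the training set cannot be dispensed with. This differs from the setting of \citet{nk19}, where the architecture is known and the first condition can be generalized from the training data alone.

For a concrete comparison, take $\beta=n^{-1/2}$, $K\ge\sqrt n$ and $\delta=1/n$. Our interval has expected width $O(n^{-1/2}\log n)$. Any valid interval built from cross-validation with polynomially many folds has worst-case expected width $\Omega(n^{-1/4}/\sqrt{\log n})$, however many unlabeled inputs it uses. To reach our width, an oblivious certifier would need $\exp(\Omega(\sqrt n/\log^2n))$ retrainings.

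These results are consistent with \citet{kb23}. Their impossibility concerns how the algorithm behaves on a fresh training set. Our certificate makes no claim about that; it concerns the predictor that was actually trained.

\section{Summary and future work}

We treated the deletion of training examples as noise, and turned the observed resilience to this noise into a generalization bound that holds for every algorithm. On stable algorithms the bound attains the rate that a proof of stability would give when $\delta\le1/n$, and cross-validation cannot attain that rate.

For constant $\delta$, we do not know whether an efficient certifier must lose a logarithmic factor in $n$. Our analysis of the width also asks most inputs to be resilient under all small masks, for a fixed seed. Theorem~\ref{thm:framework} needs no such condition, and it would be useful to bound its size under average-case notions of stability.

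\appendix
\section*{Appendix}

\section{Further notation}

All functions, including the supremum in \eqref{eq:defs}, are assumed measurable. The letter $C$ denotes an absolute constant that may change between occurrences, and $u_+=\max\{u,0\}$. For $v\in\mathbb R^n$ we write $\avg(v)=\frac1n\sum_iv(i)$ and $\|v\|^2=\avg(v^2)$. A function of $z$ is identified with the vector of its values on $S$, so that $a_l(i)=a_l(z_i)$. Sums over levels run over subsets of $\{1,\dots,L\}$. We will use
\begin{equation}\label{eq:sums}
m<4k\le\frac n4,\qquad \sum_{l'\le l+1}w_{l'}\le4w_l,\qquad \sum_{l'\le l+1}\sqrt{w_{l'}}\le5\sqrt{w_l}.
\end{equation}
Both $\lambda_l$ and $\hat\lambda_l$ take values in $[w_l/2,\,3w_l/2]$. Hence $\Pr[b_i\ne0]\le 6k/n<1$ under every posterior, and
\begin{equation}\label{eq:keep}
\Pr[b_i=0]=\frac{n-m+sk\,\hat g(i)}{n}.
\end{equation}
Since $a_L=kf_L$ and $\sum_{l<L}w_l/2<k$, we have $g\in[-1,2]$ and $r\in[0,2]$.

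\section{Useful lemmas}

The first lemma collects standard facts; see \citet[Chapters~2 and~3]{blm13}.

\begin{lemma}\label{lem:standard}
(Efron--Stein.) Let $Y$ be a bounded function of independent variables $b_1,\dots,b_n$, and let $Y_j$ be any bounded function of them that does not depend on $b_j$. Then $\Var Y\le\sum_j\E(Y-Y_j)^2$.

(Chernoff.) If $N$ is a sum of independent Bernoulli variables and $t\ge6\,\E N$, then $\Pr[N\ge t]\le2^{-t}$.

(Hoeffding.) If $Y$ takes values in an interval of length $d$, then $\E e^{t(Y-\E Y)}\le e^{t^2d^2/8}$ for all real $t$.
\end{lemma}

\begin{lemma}\label{lem:mean}
Let $\bar r$ be the average of $K$ independent copies of $r\in[0,2]$. With probability at least $1-\delta$, $\E r\le2\bar r+4\ln(1/\delta)/K$.
\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^{-u}\le1-u/2$. So $\E e^{-r/2}\le e^{-\E r/4}$, and $\E\exp(K\E r/4-K\bar r/2)\le1$. Apply Markov's inequality.
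\end{proof}

The next lemma is a second-moment computation of the kind used by \citet{dw79} and \citet{fv18}.

\begin{lemma}\label{lem:second}
Let $b_1,\dots,b_n\in\{0,\dots,L\}$ be independent and let $G\subseteq[n]$. For $i\in G$, let $\xi_i$ be a mean-zero function of $b_i$. Let $X_i$ be a function of $(b_j)_{j\ne i}$ that changes by at most $c_i$ when one argument changes. Then
\[
\E\Big(\sum_{i\in G}\xi_iX_i\Big)^2\le\sum_{i\in G}\E\xi_i^2\,\E X_i^2+\Big(\sum_{i\in G}c_i\,\E|\xi_i|\Big)^2 .
\]
\end{lemma}

\begin{proof}
The diagonal terms give the first sum. For $i\ne j$, let $X_i^\circ$ be $X_i$ with $b_j$ set to $0$, and let $X_j^\circ$ be $X_j$ with $b_i$ set to $0$. Integrating over $b_j$ gives $\E[\xi_i\xi_jX_i^\circ X_j]=0$. Integrating over $b_i$ gives $\E[\xi_i\xi_j(X_i-X_i^\circ)X_j^\circ]=0$. Therefore
\[
\E[\xi_i\xi_jX_iX_j]=\E[\xi_i\xi_j(X_i-X_i^\circ)(X_j-X_j^\circ)]\le c_ic_j\,\E|\xi_i|\,\E|\xi_j| .\qedhere
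\]
\end{proof}

\section{PAC-Bayesian theorem}

The following is a single-draw PAC-Bayesian inequality in the sense of \citet{bf07} and \citet{catoni07}. Its prior depends on both $S$ and $\D$, and has total mass at most one on average.

\begin{theorem}\label{thm:pac}
For $l=1,\dots,L$, let $\lambda_l$ be a bounded nonnegative function of $z$ that is determined by the set $I_l$ and by $(b_i,z_i)_{i\notin I_l}$. Define
\[
T_l=e^{-\E_\D\lambda_l}\prod_{i\in B_l}\lambda_l(z_i),\qquad
P_S(b)=\frac1{n+1}\cdot\frac{|B_0|!}{n!}\prod_{l=1}^LT_l .
\]
Let $Q$ be a distribution over patterns that is an arbitrary randomized function of $S$, and let $b\sim Q$. Then $P_S(b)\le Q(b)/\delta$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Conditionally on $S$ and $Q$, the expectation of $P_S(b)/Q(b)$ is at most $\sum_bP_S(b)$. By Markov's inequality it suffices to prove that $\E_S\sum_bP_S(b)\le1$.

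\subparagraph{One level at a time.}
Let $0\le l\le L$ and $J\subseteq[n]$. Fix the examples outside $J$, and fix their levels in $\{0,l+1,\dots,L\}$. Define
\[
V_l(J)=\frac1{|J|!}\;\E_{(z_i)_{i\in J}}\sum_{(b_i)_{i\in J}\in\{1,\dots,l\}^J}T_1\cdots T_l .
\]
We claim that $V_l(J)\le1$, whatever has been fixed. For $l=0$, the value is $1$ if $J$ is empty and $0$ otherwise.

Let $l\ge1$. Every pattern in the sum has $I_l=J$, so $\lambda_l$ is a fixed function. Write $\mu=\E_\D\lambda_l$. Group the patterns by the block $B=B_l\subseteq J$, and condition on the examples in $B$, which determine $T_l$. By the induction hypothesis,
\begin{align*}
V_l(J)&=\sum_{B\subseteq J}\frac{(|J|-|B|)!}{|J|!}\;\E_{(z_i)_{i\in B}}\big[T_l\,V_{l-1}(J\setminus B)\big]\\
&\le\sum_{B\subseteq J}\frac{(|J|-|B|)!}{|J|!}\,e^{-\mu}\mu^{|B|}
=\sum_{j=0}^{|J|}\frac{e^{-\mu}\mu^j}{j!}\le1 .
\end{align*}

\subparagraph{Summing over the deleted set.}
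Grouping all patterns by $J=I_L$ gives
\[
\E_S\sum_bP_S(b)=\frac1{n+1}\sum_{J\subseteq[n]}\binom n{|J|}^{-1}\E\,V_L(J)\le1 .\qedhere
\]
\end{proof}

\section{Proof for Theorem~\ref{thm:framework}}\label{app:framework}

The function $\lambda_l=w_l-sa_l$ is determined by $f_l$ and $f_{l+1}$. For $l<L$ we have $I_{l+1}=I_l\cup\{i\notin I_l:b_i=l+1\}$. So both functions are determined by $I_l$ and $(b_i,z_i)_{i\notin I_l}$, and Theorem~\ref{thm:pac} applies.

Write $N=|B_0|$. We have $\sum_l\E_\D\lambda_l=m-sk\,\E_\D g$, and by \eqref{eq:keep},
\[
Q_{\hat a}(b)=\frac{(n-m)^N}{n^n}\prod_{i\in B_0}\Big(1+\frac{sk\,\hat g(i)}{n-m}\Big)\prod_{l=1}^L\prod_{i\in B_l}\hat\lambda_l(i).
\]
Using $1+u\le e^u$ on the first product, whose factors are positive, we obtain
\[
\frac{P_S(b)}{Q_{\hat a}(b)}\ge\frac{\kappa}{n+1}\exp\Big(sk\,\E_\D g-\frac{sk}{n-m}\sum_{i\in B_0}\hat g(i)-\Lambda\Big),
\qquad
\kappa=\frac{e^{-n}n^n/n!}{e^{-(n-m)}(n-m)^N/N!}.
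\]
The denominator of $\kappa$ is a Poisson probability, so it is at most $1$. The numerator is at least $1/(e\sqrt n)$ by Stirling's bound. For $n\ge16$ this gives $\kappa/(n+1)\ge n^{-2}$. By Theorem~\ref{thm:pac}, with probability at least $1-\delta$,
\[
s\,\E_\D g\le\frac s{n-m}\sum_{i\in B_0}\hat g(i)+\frac{\Lambda+\ln(n^2/\delta)}k .
\]
To return to the original predictor, note that $sR_\D\le s\,\E_\D g+\E_\D r$. The unlabeled inputs are independent of $(S,b)$, so Lemma~\ref{lem:mean} bounds $\E_\D r$ with probability at least $1-\delta$. A union bound completes the proof. \qed

\section{Perturbation bounds}\label{app:perturb}

\subsection{Setting}

In this appendix and the next, the data are fixed and all expectations are over the patterns. The values $F_I(z)$ are treated as arbitrary numbers in $[0,1]$. Let $G$ be the set of indices $i$ for which $x_i$ is $\beta$-resilient, so that $|G|\ge(1-\nu)n$. We assume that $k\beta\le1/40$. For now we also assume that every $\beta$-resilient $x$ satisfies
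\begin{equation}\label{eq:lip}
|F_I(x,y)-F_J(x,y)|\le\beta\,|I\triangle J|\qquad\text{for all $y$ and all }I,J\subseteq[n].
\end{equation}
This assumption is removed in Appendix~\ref{app:main}. For a guess $\hat a$, define $\Phi_l(\hat a)(i)=\E_{b\sim Q_{\hat a}}\,a_l(i)$.

\subsection{Main lemmas}

\begin{lemma}\label{lem:perturb}
Let $\hat a,\hat a'$ be guesses, let $b\sim Q_{\hat a}$, and let $i\in G$.
\begin{enumerate}
\item Changing one entry of $b$ changes $a_l(i)$ by at most $1/20$. Moving an entry between level $0$ and a level above $l+1$ does not change it.
\item $\Var a_l(i)\le w_l/64$.
\item $|\Phi_l(\hat a)(i)-\Phi_l(\hat a')(i)|\le\frac1{20}\sum_{l'\le l+1}\|\hat a_{l'}-\hat a'_{l'}\|$.
\item $\E\,r(x)\le L/k$ for every $\beta$-resilient $x$. Consequently $\E\,\bar r$ and $\E\avg|g-f_0|$ are both at most $L/k+2\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The increment $a_l$ depends on $b$ only through $I_l$ and, if $l<L$, through $I_{l+1}$. Each of these sets changes by at most one element, and clipping is $1$-Lipschitz. So the change is at most $2k\beta\le1/20$. In the second case neither set changes.

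(2) Apply the Efron--Stein inequality, with $Y_j$ obtained by setting $b_j=0$. By part 1 and \eqref{eq:sums},
\[
\Var a_l(i)\le\frac1{400}\sum_j\Pr[1\le b_j\le l+1]\le\frac1{400}\cdot\frac32\cdot4w_l\le\frac{w_l}{64}.
\]

(3) Pass from $Q_{\hat a}$ to $Q_{\hat a'}$ one coordinate at a time. Changing the law of $b_j$ changes the expectation of $a_l(i)$ by
\[
\sum_{l'\ge1}\frac{s\,(\hat a_{l'}(j)-\hat a'_{l'}(j))}{n}\Big(\E[a_l(i)\mid b_j=l']-\E[a_l(i)\mid b_j=0]\Big).
\]
By part 1, the last factor is at most $1/20$ in absolute value, and it vanishes for $l'>l+1$. Sum over $j$ and use $\avg|v|\le\|v\|$.

(4) Since $f_1=\sum_{l=1}^L(f_l-f_{l+1})$ and $a_L$ is never clipped,
\[
r(x)\le\beta|B_1|+\frac1k\sum_{l<L}\Big(k\beta|B_{l+1}|-\frac{w_l}2\Big)_+
\le\frac1{40k}\Big(|B_1|+\sum_{l<L}(|B_{l+1}|-20w_l)_+\Big).
\]
We have $\E|B_1|\le3$. The count $N=|B_{l+1}|$ has mean and variance at most $3w_l$. Hence
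\[
(N-20w_l)_+\le(N-\E N-w_l)_+\le\frac{(N-\E N)^2}{4w_l},
\]
and the right side has mean at most $1$. Thus $\E\,r(x)\le(3+L)/(40k)\le L/k$. For the remaining inputs use $r\le2$.
\end{proof}

\begin{lemma}\label{lem:converge}
The iterates of the certifier satisfy
\[
\sum_{l=1}^L\frac1{w_l}\,\E\big\|a_l^{(L)}-a_l^{(L-1)}\big\|^2\le C(L+\nu k).
\]
\end{lemma}

\begin{proof}
Put $d_l^{(t)}=(\E\|a_l^{(t)}-a_l^{(t-1)}\|^2)^{1/2}$. For $t\ge1$, on the coordinates in $G$ write
\[
a_l^{(t+1)}-a_l^{(t)}=\big[a_l^{(t+1)}-\Phi_l(a^{(t)})\big]+\big[\Phi_l(a^{(t)})-\Phi_l(a^{(t-1)})\big]+\big[\Phi_l(a^{(t-1)})-a_l^{(t)}\big].
\]
Part 2 of Lemma~\ref{lem:perturb}, applied conditionally on the earlier rounds, bounds the first and third brackets. Part 3 bounds the second. Outside $G$, each coordinate of the difference is at most $w_l$ in absolute value. Minkowski's inequality gives
\[
d_l^{(t+1)}\le\sqrt\nu\,w_l+\frac{\sqrt{w_l}}4+\frac1{20}\sum_{l'\le l+1}d_{l'}^{(t)} .
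\]
We claim that $d_l^{(t)}\le\sqrt{w_l}+(2\sqrt\nu+2^{-t})w_l$. This holds for $t=1$, because $d_l^{(1)}\le w_l/2$. If it holds for $t$, then by \eqref{eq:sums},
\[
d_l^{(t+1)}\le\frac{\sqrt{w_l}}2+\Big(\sqrt\nu+\frac{2\sqrt\nu+2^{-t}}5\Big)w_l ,
\]
which implies the claim for $t+1$. Finally, $\sum_l(d_l^{(L)})^2/w_l\le3(L+4\nu m+4^{-L}m)\le C(L+\nu k)$.
\end{proof}

\section{Proof for Theorem~\ref{thm:main}}\label{app:main}

\subparagraph{Validity and cost.}
The certifier uses $L\le\log_2n-3$. Each pair $(L,s)$ fails with probability at most $2\delta/n$, by Theorem~\ref{thm:framework}. Since $4\log_2n\le n$, the certifier is $\delta$-valid. It retrains $2\sum_LL^2\le(\log_2n)^3$ times.

For the width, put $\Gamma=\ln(n/\delta)$. We will show that for each sign, and each $L$ used by the certifier with $k\beta\le1/40$,
\begin{equation}\label{eq:goal}
\E\min\{1,(U_{L,s}-sR_S)_+\}\le C\Big(\frac{kR_S}n+\frac\Gamma k+\frac\Gamma K+\nu\Big).
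\end{equation}

\subparagraph{Reduction to \eqref{eq:lip}.}
Let $x$ be $\beta$-resilient. Passing through $I\cap J$ shows that \eqref{eq:lip} holds when $|I|,|J|\le1/\beta$. Replace $F_I(x,y)$ by its Lipschitz extension
\[
\min\Big\{1,\ \min_{|J|\le1/\beta}\big(F_J(x,y)+\beta|I\triangle J|\big)\Big\}.
\]
The extension satisfies \eqref{eq:lip} for all sets, and agrees with $F_I(x,y)$ when $|I|\le1/\beta$. Run the original and the modified procedures with the same random choices. They agree unless some round deletes more than $1/\beta$ examples. Given the earlier rounds, the number deleted is a sum of independent Bernoulli variables with mean at most $6k\le1/(6\beta)$. By the Chernoff bound the runs differ with probability at most $L2^{-1/\beta}\le L\beta\le L/k$. Since $L\le2\Gamma$, it suffices to prove \eqref{eq:goal} under \eqref{eq:lip}.

\subparagraph{Expanding $\Lambda$.}
From now on $\hat a=a^{(L-1)}$, and $b,a_l,g$ refer to the last round. Let $\tilde a_l(i)$ be the value that $a_l(i)$ takes when $b_i$ is reset to $l$, and put $\Delta_l(i)=\tilde a_l(i)-\hat a_l(i)$. Then $\Delta_l(i)$ does not depend on $b_i$, and $|\Delta_l(i)|\le w_l$. By Lemma~\ref{lem:perturb}, $|\tilde a_l(i)-a_l(i)|$ is at most $1/20$ for $i\in G$, and it is at most $w_l$ for all $i$. Together with Lemma~\ref{lem:converge}, this gives
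\begin{gather}
\chi:=\sum_l\frac{\E\|\Delta_l\|^2}{w_l}\le C(L+\nu k),\label{eq:chi}\\
\Big|\sum_l\avg(\Delta_l)-k\big(\avg(g)-\avg(\hat g)\big)\Big|\le L+\nu m.\label{eq:comp}
\end{gather}
For $i\in B_l$ we have $\hat\lambda_l(i)-\lambda_l(z_i)=s\Delta_l(i)$. Using $\ln u\le u-1$,
\[
\ln\frac{\hat\lambda_l(i)}{\lambda_l(z_i)}\le\frac{s\Delta_l(i)}{\lambda_l(z_i)}
=\frac{s\Delta_l(i)}{\hat\lambda_l(i)}+\frac{\Delta_l(i)^2}{\hat\lambda_l(i)\lambda_l(z_i)}
\le\frac{s\Delta_l(i)}{\hat\lambda_l(i)}+\frac{4\Delta_l(i)^2}{w_l^2}.
\]
Let $\xi_{il}=\one[b_i=l]-\hat\lambda_l(i)/n$. Summing the last display gives
\[
\Lambda\le s\sum_l\avg(\Delta_l)+s\sum_l\Psi_l+\Xi,\qquad
\Psi_l=\sum_{i=1}^n\xi_{il}\frac{\Delta_l(i)}{\hat\lambda_l(i)},\qquad
\Xi=\sum_l\sum_{i\in B_l}\frac{4\Delta_l(i)^2}{w_l^2}.
\]
Put $Y=\frac1{n-m}\sum_{i\in B_0}\hat g(i)-\avg(\hat g)$. Substituting into \eqref{eq:U}, and using \eqref{eq:comp} and $R_S=\avg(f_0)$, we get
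\begin{equation}\label{eq:split}
U_{L,s}-sR_S\le|Y|+\avg|g-f_0|+2\bar r+\frac{\sum_l|\Psi_l|+\Xi+L+\nu m+3\Gamma}k+\frac{4\Gamma}K .
\end{equation}
Part 4 of Lemma~\ref{lem:perturb} bounds the expectations of the second and third terms. It remains to treat $\Xi$, $\Psi_l$ and $Y$. In each case we first condition on $\hat a$.

\subparagraph{The quadratic term.}
Since $\Delta_l(i)$ does not depend on $b_i$ and $\Pr[b_i=l]\le3w_l/(2n)$, we have $\E\,\Xi\le6\chi$.

\subparagraph{The linear terms.}
We have $\E\xi_{il}^2\le\hat\lambda_l(i)/n$ and $\E|\xi_{il}|\le2\hat\lambda_l(i)/n$. So the indices outside $G$ contribute at most $2\nu w_l$ to $\E|\Psi_l|$. For the sum over $G$, apply Lemma~\ref{lem:second} with $X_i=\Delta_l(i)/\hat\lambda_l(i)$ and $c_i=1/(20\hat\lambda_l(i))$. The second moment of that sum is at most $2\E\|\Delta_l\|^2/w_l+1/100$. Since $|u|\le1+u^2$,
\[
\sum_l\E|\Psi_l|\le2L+2\chi+2\nu m .
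\]

\subparagraph{The retained examples.}
Put $v=k\|\hat g\|^2/(n-m)$. By \eqref{eq:keep}, the conditional mean of $Y$ is $sv$. Since $\Pr[b_i\ne0]\le6k/n$, its conditional variance is at most $6v/(n-m)$. Hence
\[
\E\big[\,|Y|\ \big|\ \hat a\,\big]\le v+\sqrt{6v/(n-m)}\le2v+2/n .
\]
The vector $\hat g$ is either zero or the vector $g$ of the preceding round. So $|\hat g|\le2$, and part 4 of Lemma~\ref{lem:perturb} gives $\E\|\hat g\|^2\le2\,\E\avg|\hat g|\le2(R_S+L/k+2\nu)$. Therefore $\E|Y|\le C(kR_S/n+L/k+\nu)$.

Inserting these bounds and \eqref{eq:chi} into \eqref{eq:split} proves \eqref{eq:goal}.

\subparagraph{Choosing the scale.}
The width never exceeds $1$, so we may assume $\beta\le1/40$. Let $k$ be the largest power of two that is at most
\[
\min\Big\{\frac n{16},\ \frac1{40\beta},\ \sqrt{\frac{n\Gamma}{R_S}}\Big\},
\]
where the last entry is infinite if $R_S=0$. This minimum is at least $1$, and the certifier uses the corresponding $L$. The width is at most $\sum_s\min\{1,(U_{L,s}-sR_S)_+\}$. Moreover,
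\[
\frac{kR_S}n\le\sqrt{\frac{R_S\Gamma}n},\qquad \frac\Gamma k\le\frac{32\Gamma}n+80\beta\Gamma+2\sqrt{\frac{R_S\Gamma}n}.
\]
The theorem now follows from \eqref{eq:goal}. \qed

\section{Proof for Theorem~\ref{thm:lower}}\label{app:lower}

A \emph{world} is a random choice of an algorithm and a distribution. A valid certifier is valid in every world, by averaging. Its \emph{view} consists of the data, its own randomness, and the answers for all masks that it might request. Its output is a function of the view.

\begin{lemma}\label{lem:two}
Let $\delta\le1/16$. Suppose that $R_\D$ equals a constant $\rho_0$ in world 0 and a constant $\rho_1$ in world 1. Suppose also that the laws of the view satisfy
\begin{equation}\label{eq:two}
\mathbb P_1(E)\ge\sqrt\delta\,\big(\mathbb P_0(E)-1/2\big)\qquad\text{for every event }E .
\end{equation}
Then a $\delta$-valid certifier has expected width at least $\frac3{16}|\rho_0-\rho_1|$ on some instance of world 0.
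\end{lemma}

\begin{proof}
Let $E$ be the event that the interval misses $\rho_1$. Then $\mathbb P_1(E)\le\delta$, so $\mathbb P_0(E)\le\sqrt\delta+1/2\le3/4$. In world 0 the interval therefore contains both values with probability at least $1/4-\delta\ge3/16$.
\end{proof}

In each construction below, the algorithms of world 0 are $\beta$-stable. Inputs are uniform on a set $\mathcal X\subset[0,1]$ of size $N$, where $N\ge4n^2$ is sufficiently large. For part (a) it suffices to prove the lower bound for each of the three terms separately.

\subparagraph{The sampling term.}
Let $h_I\equiv1$ for all $I$. Labels are independent of inputs, and equal $-1$ with probability $1/2$ in world 0 and $(1+\varepsilon)/2$ in world 1. Take $\varepsilon=\min\{1/2,\sqrt{\ln(1/\delta)/(2n)}\}$. With $\mathbb P_0$-probability at least $1/2$, at least half of the labels are $-1$. On this event the likelihood ratio is at least $(1-\varepsilon^2)^{n/2}\ge e^{-n\varepsilon^2}\ge\sqrt\delta$. So \eqref{eq:two} holds, with $|\rho_0-\rho_1|=\varepsilon/2$.

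\subparagraph{The unlabeled term.}
All labels equal $1$. In world 0, $h_I\equiv1$ for all $I$. World 1 differs only in that $h_\emptyset$ predicts $-1$ on a uniformly random set of $\lceil\varepsilon N\rceil$ inputs outside the training set; the seed is a random ordering of $\mathcal X$. Take $\varepsilon=\min\{1/4,\ln(1/\delta)/(8K)\}$. Given the data, the random set misses all the unlabeled inputs with probability at least
\[
\Big(1-\frac{\lceil\varepsilon N\rceil}{N-n-K}\Big)^K\ge(1-2\varepsilon)^K\ge e^{-4\varepsilon K}\ge\sqrt\delta .
\]
The views then coincide. So \eqref{eq:two} holds, with $|\rho_0-\rho_1|\ge\varepsilon$.

\subparagraph{A real and a spurious correlation.}
The stability term and part (b) use the same pair of worlds. Let $\varepsilon\in(0,1/2]$ and $\theta_I=(1-\beta|I|)_+$.

In world 0, draw $\phi$ uniformly from $\{\pm1\}^{\mathcal X}$. The label of an example equals $\phi(x)$ with probability $(1+\varepsilon)/2$, and $h_I=\theta_I\phi$. This algorithm is $\beta$-stable, and $\rho_0=(1-\varepsilon)/2$.

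In world 1, labels are independent uniform signs, so $\rho_1=1/2$. The algorithm searches for a function that correlates with them, by correlated sampling \citep{kt02,h07}. Its seed is an independent sequence of pairs $(\phi^t,\tau^t)$, uniform on $\{\pm1\}^{\mathcal X}\times[0,2^n]$. Put
\[
W_I(\phi)=\prod_{i\notin I}\big(1+\varepsilon y_i\phi(x_i)\big).
\]
Let $\phi_I$ be the first $\phi^t$ with $\tau^t\le W_I(\phi^t)$, and set $h_I=\theta_I\phi_I$.

Masks of size at least $1/\beta$ give $h_I=0$ in both worlds. Let $\mathcal I$ consist of $\emptyset$ and the smaller masks that the certifier might request. For an oblivious certifier we condition on its randomness, so that $\mathcal I$ is fixed and $|\mathcal I|\le q$.

The training inputs are distinct except with probability $n^2/N\le1/4$. On this event $S$ has the same law in both worlds, and in world 0 the conditional law of $\phi$ given $S$ is $\pi(\phi)=2^{-N}W_\emptyset(\phi)$. Fix such an $S$, and define
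\[
M(\phi)=\max_{I\in\mathcal I}\Big|\ln\frac{W_\emptyset(\phi)}{W_I(\phi)}\Big|=\max_{I\in\mathcal I}\Big|\sum_{i\in I}\ln\big(1+\varepsilon y_i\phi(x_i)\big)\Big| .
\]
In world 1, the first pair accepted by some mask in $\mathcal I$ is uniform on $\{(\phi,\tau):\tau\le\max_{I\in\mathcal I}W_I(\phi)\}$. If it satisfies $\tau\le\min_{I\in\mathcal I}W_I(\phi)$, every mask in $\mathcal I$ selects it. Hence
\begin{equation}\label{eq:agree}
\mathbb P_1\big[\phi_I=\phi\ \text{for all }I\in\mathcal I\mid S\big]
\ge\frac{\min_{I\in\mathcal I}W_I(\phi)}{\sum_{\phi'}\max_{I\in\mathcal I}W_I(\phi')}
\ge\pi(\phi)\,\omega(\phi),\qquad\omega=\frac{e^{-M}}{\E_\pi e^{M}}\le1 .
\end{equation}
On this event the answers are those of world 0 with the function $\phi$.

\subparagraph{The stability term.}
For any $\mathcal I$ we have $M\le2\varepsilon/\beta$. With $\varepsilon=\min\{1/2,\beta\ln(1/\delta)/8\}$ this gives $\omega\ge e^{-4\varepsilon/\beta}\ge\sqrt\delta$. By \eqref{eq:agree}, $\mathbb P_1(E)\ge\sqrt\delta\,(\mathbb P_0(E)-1/4)$ for every $E$. Lemma~\ref{lem:two} completes part (a).

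\subparagraph{Oblivious certifiers.}
Under $\pi$, the signs $y_i\phi(x_i)$ are independent with mean $\varepsilon$. Each summand in the definition of $M$ lies in $[-2\varepsilon,\varepsilon]$. Its mean is nonnegative, being a KL divergence, and is at most $\varepsilon^2$ because $\ln(1+u)\le u$. For $p\ge1$, Jensen's inequality and Hoeffding's lemma give
\[
\E_\pi e^M\le\big(\E_\pi e^{pM}\big)^{1/p}\le\Big(2q\,e^{(p+9p^2/8)\varepsilon^2/\beta}\Big)^{1/p}\le(2q)^{1/p}e^{3p\varepsilon^2/\beta}.
\]
Take $p=20\ln(2q)$ and $\varepsilon^2=\beta/(60p)$. Then $\E_\pi e^M\le e^{0.1}$, so $\E_\pi\omega\ge(\E_\pi e^M)^{-2}\ge0.8$. Since $\omega\le1$, \eqref{eq:agree} gives $\mathbb P_1(E)\ge\mathbb P_0(E)-0.2-1/4$ for every $E$. This implies \eqref{eq:two}, and Lemma~\ref{lem:two} proves part (b). \qed

\section{Comparison with oblivious resampling}\label{app:compare}

For completeness, we show that a multilevel hold-out attains the rate of Theorem~\ref{thm:lower}(b) up to logarithms, given enough unlabeled inputs. It uses the same telescoping sum as our framework. The improvement from $\sqrt\beta$ to $\beta$ is therefore due to the data-dependent posterior.

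\begin{proposition}
For $\beta\in[1/n,1/2]$ there is a $\delta$-valid $O(\log n)$-oblivious certifier whose width on $\beta$-stable algorithms is at most $C\big(\sqrt{\beta\ln(4/\delta)}+\ln(2/\delta)/K\big)$.
\end{proposition}

\begin{proof}
Let $L=\lfloor\log_2(1/\beta)\rfloor$, $I_0=\emptyset$, and $I_l=\{1,\dots,2^l\}$ for $1\le l\le L$. Put $B_l=I_l\setminus I_{l-1}$ and $f_l=F_{I_l}$. Define $u_l=\clip_{\beta2^l}(f_l-f_{l+1})$ for $1\le l<L$, and $u_L=f_L$. Let $g=\sum_lu_l$, and define $r\in[0,2]$ from this $g$ as in \eqref{eq:defs}. Estimate $\E_\D g$ by
\[
A=\sum_{l=1}^L\frac1{|B_l|}\sum_{i\in B_l}u_l(z_i).
\]
When the examples are revealed in decreasing order of index, $A-\E_\D g$ is a sum of martingale differences. The squared lengths of their ranges sum to at most $2^L(4\beta)^2+1/|B_L|\le20\beta$. By Hoeffding's lemma and Lemma~\ref{lem:mean}, with probability at least $1-\delta$,
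\[
|R_\D-A|\le\sqrt{10\beta\ln(4/\delta)}+2\bar r+4\ln(2/\delta)/K .
\]
This holds for every algorithm. For a $\beta$-stable algorithm nothing is clipped, so $g=f_1$ and $\bar r\le2\beta$.
\end{proof}

\end{document}
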